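# Arbitrary Iteration Counts from Different Lower Bounds in Karmarkar's Algorithm with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd proposed an improved rule for updating lower bounds in Karmarkar's algorithm, and compared it experimentally with the usual rule and with use of the optimal value. We show that, with exact line searches, the three iteration counts can be prescribed independently. For a fixed small tolerance and all large $n$, any three integers between 4 and a constant fraction of $n$ occur together on one nondegenerate standard form problem with $n$ variables. For the uniformly bounded problems we use, this range is best possible up to a constant factor. The result extends to any fixed finite list of initial bounds.

## 1. Introduction

We determine how much the choice of lower bound can change the number of iterations that Karmarkar's projective algorithm [7], with exact line searches, needs to reach a fixed accuracy. On a given problem, a better bound can save a factor of order $n$, and it can also cost a factor of order $n$.

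We use the form of the algorithm studied by Todd [10], who credits it to Anstreicher, Gay [4], Gonzaga, Jensen and Steger, and Ye and Kojima [13]. The problem is

$$(P)\qquad \min\ c^Tx,\qquad Ax=0,\quad g^Tx=1,\quad x\ge 0,$$

with $x\in R^n$ and $g\ge0$. *Standard form* is the case in which $g$ is the last unit vector $e_n$. As in [10], $(P)$ is *nondegenerate* if every feasible point has more than $\operatorname{rank}A$ positive components. The algorithm starts from the feasible point $x_0=e$, the vector of ones, and a lower bound $z_0$ on the optimal value.

At the iterate $x_k$, let $X=\operatorname{diag}(x_k)$, and let $s(z)$ be the orthogonal projection of $X(c-zg)$ onto the null space of $AX$. An iteration has two parts.

(i) If $s(z_k)$ has a negative component, then $z_{k+1}=z_k$. Otherwise one applies either the *usual rule*, which goes back to Todd and Burrell [11],

$$z_{k+1}=\max\{z: s(z)\ge0\},\tag{1}$$

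or the *improved rule* of [10],

$$z_{k+1}=\max\{z: s(w)\ge (z-w)Xg\ \text{ for some } w\}.\tag{2}$$

(ii) With $z=z_{k+1}$, $s=s(z)$ and $d=-s+(e^Ts/n)e$, the potential function

$$f(x)=n\ln (c-zg)^Tx-\sum_j\ln e_j^Tx\tag{3}$$

is minimized over the positive points $X(e+td)$, $t\ge0$. The minimizer, scaled so that $g^Tx=1$, is $x_{k+1}$.

Arithmetic and line searches are exact throughout. The *iteration count* for tolerance $\epsilon$ is the least $k$ with $c^Tx_k-z_{k+1}\le\epsilon$.

At a given point, (2) yields a valid bound at least as large as (1) [10, Theorem 2.2]. In standard form it is the bound of de Ghellinck and Vial [5] and of Ye and Kojima [13]. Under either rule, each iteration lowers the potential by at least $1/5$; this is the standard estimate behind inequality (7) of [10]. So if the feasible region lies in $[0,100]^n$, as it will in our examples, then

$$c^Tx_k-z_k\le 100\,(c^Tx_0-z_0)\exp(-k/5n).\tag{4}$$

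For a fixed initial gap and a fixed tolerance, every iteration count is therefore $O(n)$.

Todd hoped that in practice better bounds would mean fewer iterations. In his experiments, (2) had little effect on the count, while use of the optimal value reduced the average count for every problem size. Todd and Wang [12] compared further bound updates. On the worst-case side, Anstreicher [1] and McDiarmid [8] showed that one exact line search may lower the potential by only a constant. The closest work to ours is that of Powell [9]. He gave a planar example on which Karmarkar's original algorithm takes about $n/20$ iterations, with steps resembling those of the simplex method. Goldfarb and Shaw [6] obtained $O(\sqrt n\,L)$ bounds, for inputs of length $L$, for modified projective methods. We know of no earlier theorem separating the iteration counts of Todd's three strategies on a single problem.

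Our main result, Theorem 5.4, has the following consequence. There is a constant $C$ such that, for $0<\epsilon<1/2$ and $n\ge C/\epsilon$, *every* integer triple in $[4,n/C]^3$ is the triple of iteration counts of the three strategies on some nondegenerate standard form problem with $n$ variables. Thus any chosen subset of the strategies can finish in four iterations, while the others need $\Omega(n)$ iterations even to halve the objective error. By (4), no separation of larger order is possible in this class of problems. The theorem also prescribes, on the same problem, the counts for any fixed finite list of initial bounds. Theorem 5.5 shows that, for a suitable $g\ne e_n$, all this remains true when the first gap under (2) is smaller than that under (1) by any given factor.

Section 2 describes the iteration when the feasible region is a polygon. It rests on the interpretation of the algorithm as a Newton method, due to Bayer and Lagarias [2]. We also repeat redundant inequalities, a device that Deza, Nematollahi and Terlaky [3] used to shape the central path. Section 3 shows that runs with different bounds can be deflected at corners of the polygon so that they reach a chain of edges in any order we choose. Section 4 inserts the required numbers of vertices between their landing points. Section 5 proves that each run then spends exactly one iteration per vertex. This simplex-like behavior is the phenomenon found by Powell; we give our own proof because we need exact counts on edges of very different lengths.

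## 2. The Iteration in the Plane

Let $a_1,\dots,a_n$ be affine functions of $u=(u_1,u_2)$, positive at the origin, with $a_n\equiv1$. Suppose that $\Pi=\{u: a_j(u)\ge0\text{ for all }j\}$ is bounded. Let $x(u)$ have components $a_j(u)/a_j(0)$. Choose $A$ so that its null space is the three-dimensional span of the vectors $x(u)$. Take $g=e_n$, and choose $c$ so that $c^Tx(u)=1-u_1$. Then $(P)$ is the problem of minimizing $1-u_1$ over $\Pi$, starting from the origin.

For an interior point $u$ and a bound $z$, write

$$\Gamma=1-z,\qquad \gamma=\Gamma-u_1,\qquad b_j=\nabla a_j/a_j(u),$$

so that $\gamma$ is the gap. The null space of $AX$ consists of the vectors with components $\theta+b_j^Tv$, where $\theta\in R$ and $v\in R^2$. On such a vector the linear form $X(c-zg)$ takes the value $\theta\gamma-v_1$. Hence $s=s(z)$ is determined by

$$s_j=\theta+b_j^Tv,\qquad \sum_j s_j=\gamma,\qquad \sum_j s_jb_j=(-1,0).\tag{5}$$

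The vector $e+td$ has components $\theta'-t\,b_j^Tv$, where $\theta'$ is its last component. So step (ii) moves $u$ in the direction $-v$ and minimizes $n\ln\gamma-\sum_j\ln a_j(u)$, which we again call $f$.

A nonvertical line through $u$ meets the line $u_1=\Gamma$ in a point $Z$, which we call its *aim point*. Put

$$q_j=a_j(Z)/a_j(u),\qquad \Phi=\sum_jq_j .$$

Along the line we have $df/du_1=-\Phi/\gamma$. Each $a_j/\gamma$ is an affine function of $1/\gamma$ there, so $f$ is strictly convex in $1/\gamma$. Thus $\Phi$ changes sign at most once as $u_1$ increases, from positive to negative, and it does so at the minimizer. For a second aim point $Z'$ we write $q'_j=a_j(Z')/a_j(u)$.

**Lemma 2.1.** *Suppose that $e^Tq=0$, $q^Tq'=0$ and $e^Tq'>0$. Then $-v$ points from $u$ to $Z'$. Moreover, $s_j<0$ if and only if $q'_j\,e^Tq'>\|q'\|^2$.*

*Proof.* By (5), the nonzero vectors $q$ and $q'$ form an orthogonal basis of the part of the null space of $AX$ that is orthogonal to $s$. Projecting $e$ onto this plane in two ways gives

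$$e-\frac{\gamma}{\|s\|^2}\,s=\frac{e^Tq'}{\|q'\|^2}\,q'.$$

Both claims follow, since $q_j'=1+b_j^T(Z'-u)$. ∎

We now specify the functions $a_j$. The polygon will lie in $[-2,1]\times[-22,20]$ and have $O(K)$ edges, where $K$ is the largest prescribed count. Each edge contributes one function. This is $u_1+2$, or $20-u_2$, or $u_2-\ell(u_1)$ with $\ell$ affine of slope between 0 and 40.

Fix $R\ge3$ and set $S=1000R^2$. The *padding* consists of $N$ copies of each of the four functions

$$R+u_1,\qquad R-u_1,\qquad S+(u_2-1),\qquad S-(u_2-1),$$

all of which are positive on $\Pi$. Finally we include $a_n\equiv1$, and up to three more copies of $R+u_1$ to obtain a given $n$. Thus $n=4N+O(K)$.

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $R$ and on a fixed polygon, the skeleton of Section 3. They do not depend on $N$, $K$ or the edge under discussion. The symbol $o(\cdot)$ and all limits refer to $K/N\to0$, uniformly over the edges. We always assume that $K/N$ is sufficiently small.

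Suppose that $u\in\Pi$, $u_1\ge0$ and $0<\gamma\le R^2$. For a line of slope $m\in[0,50]$, the four padding functions have ratios $q_j$ equal to

$$1+\frac{\gamma}{R+u_1},\qquad 1-\frac{\gamma}{R-u_1},\qquad 1\pm\frac{\gamma m}{S\pm(u_2-1)}.$$

Each is at most $2R$ in absolute value. The first two do not depend on $m$, and their sum is at least $2-2R^2/(R^2-1)\ge-1/4$. The last two are within $1/8$ of 1. The sum of all four is therefore

$$F^T(1,m)\ge\tfrac32,\qquad\text{where } F=(4,0)+\gamma\,\nabla\ln\big[(R^2-u_1^2)(S^2-(u_2-1)^2)\big].\tag{6}$$

For any two such lines through $u$, possibly equal, it follows that

$$\tfrac32N\le\sum_{\rm padding}q_j\le 8RN,\qquad N\le\sum_{\rm padding}q_jq'_j\le16R^2N.\tag{7}$$

We also need the solution of (5) near a corner.

**Lemma 2.2.** *Let two edges $i,j$ meet at an angle bounded away from $0$ and $\pi$. Suppose that $a_i(u)$ and $a_j(u)$ are $O(1/N)$, that all other functions are $\gtrsim1$ at $u$, and that $0<\gamma\le R^2$. Put $y_i=s_i/a_i(u)$ and $y_j=s_j/a_j(u)$. Then*

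$$n\theta=\gamma+O(1/N),\qquad v=O(1/N^2),\qquad y_i\nabla a_i+y_j\nabla a_j=-F/4+o(1).$$

*Proof.* Let $Y=|y_i|+|y_j|$. We have $\nabla a_i^Tv=a_i(u)(y_ia_i(u)-\theta)$, and similarly for $j$. Hence $\|v\|\lesssim Y/N^2+|\theta|/N$. The last equation of (5) gives $Y\lesssim1+N|\theta|+N\|v\|$, and so $Y\lesssim 1+N|\theta|$. The middle equation now reads $\gamma=n\theta+O(1/N+|\theta|)$. This proves the first two estimates. Substituting them in the last equation of (5), with $N\theta=\gamma/4+o(1)$, proves the third. ∎

## 3. Steering the Runs

Our polygon will have the unique optimal vertex $V=(1,20)$, so the optimal value will be 0. Fix bounds $0=\zeta_1>\zeta_2>\dots>\zeta_r$, and take $R>\max\{3,1-\zeta_r\}$. We consider $r+2$ runs:

- *run $i$*, for $1\le i\le r$, has $z_0=\zeta_i$ and uses either rule;
- *run $r+1$* has $z_0=-R^2$ and uses the usual rule;
- the *improved run* has $z_0=-R^2$ and uses the improved rule.

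Each run is assigned an integer, at least 4, that is to be its iteration count. Set

$$\nu=\frac{S^2-1}{S^2+1},\qquad \chi=4-\frac2{S^2+1},\qquad \zeta_{r+1}=1-\frac{\chi R^2}4,\qquad \mu_i=\frac{2\nu(1-\zeta_i)}{\chi R^2}.$$

Then $\zeta_r>1-R>\zeta_{r+1}>1-R^2$ and $0<\mu_1<\dots<\mu_{r+1}<1/2$.

**Lemma 3.1.** *Suppose that $\Pi$ has an edge on $u_1=-2$, and that all other edge functions are $\gtrsim1$ on $[-2,0]\times[-1,0]$.*

*(a) In run $i\le r+1$ we have $z_1=\zeta_i+o(1)$, with $z_1=\zeta_i$ if $i\le r$. The first step goes to the right with slope $\mu_i+o(1)$.*

*(b) In the improved run, $z_1$ is larger than in run $r+1$ by $(R^2/4+o(1))/N$. The slope is smaller by $(\nu/(2\chi)+o(1))/N$.*

*(c) If a bounded number of edge functions are changed by $o(1)$, all these slopes change by $o(1/N)$.*

*Proof.* At the origin, (5) is a linear system for $(N\theta,Nv)$ with right-hand side $(\gamma,-1,0)$. Its matrix is $1/N$ times the sum of the outer products of the vectors $(1,b_j)$. This converges to the positive definite matrix given by the four padding functions. Solving the limiting system gives

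$$N\theta\to\gamma/\chi,\qquad Nv\to-(R^2/2,\ \nu\gamma/\chi).\tag{8}$$

Both sides are affine in $\gamma=1-z$, and their coefficients converge.

Now $s_j=\theta\,a_j(v/\theta)/a_j(0)$ and $v/\theta\to(-\chi R^2/(2\gamma),-\nu)$. For $z=\zeta_i$ with $i\le r$, this point lies to the left of $\Pi$, so the bound is not updated. For $z=-R^2$ it lies inside $\Pi$. As $z$ increases, it leaves $\Pi$ through the left edge, at some $\underline z=\zeta_{r+1}+o(1)$. Together with (8), this proves (a).

Rule (2) maximizes $w+s_n(w)$ subject to $s_j(w)\ge0$ for $j<n$. This function of $w$ is nondecreasing, since a diagonal entry of a projection matrix is at most 1. The left edge forces $w\le\underline z$. So the new bound is $\underline z+s_n(\underline z)$, and $s_n=\theta$. Now (b) follows from (8).

The change in (c) alters the matrix by $o(1/N)$. It therefore alters the coefficients of $(N\theta,Nv)$, the two updated bounds and the slopes by $o(1/N)$. Here, and whenever we use (c), the left edge is kept fixed. ∎

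Next we follow a run that is aimed almost exactly at a corner. Let $Q$ be a corner of the lower boundary, with abscissa between $1/5$ and $1/4$. Let its edges have functions $a_-,a_+$, with limiting slopes satisfying $10\le m_-<m_+<11$. Assume that all other functions are $\gtrsim1$ near $Q$. Consider a run whose bound $z_1$ tends to $\zeta_i$ and whose first slope tends to $\mu_i$. Using the limiting values at $Q$, write

$$F/\gamma=\lambda_-\nabla a_--\lambda_+\nabla a_+ .$$

Taking $m=m_+$ and $m=m_-$ in (6) shows that $\lambda_-,\lambda_+>0$. In the magnified coordinates $\alpha=N\lambda_-a_-$ and $\beta=N\lambda_+a_+$, the function $-f$ converges, up to an additive constant, to

$$G(\alpha,\beta)=\ln\alpha+\ln\beta+\alpha-\beta .$$

The convergence is uniform on compact subsets of the open quadrant.

Both $\alpha$ and $\beta$ decrease in the direction $(1,\mu_i)$, while $\alpha-\beta$ increases by (6). So in the new coordinates this direction is a positive multiple of $-(\delta,1)$, where

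$$0<\delta=\frac{\lambda_-(m_--\mu_i)}{\lambda_+(m_+-\mu_i)}<1 .$$

We say that the run has *offset* $\sigma$ if its first search line converges to the line $\alpha-\delta\beta=\sigma$. This means that it passes at height

$$\frac{\sigma+o(1)}{N(\lambda_--\delta\lambda_+)}\tag{9}$$

above $Q$. Note that $\lambda_--\delta\lambda_+>0$.

**Lemma 3.2.** *A run with offset $\sigma$ has its iterates 1 and 2 within $O(1/N)$ of $Q$, and its bound is not updated at either. Its third search direction has a limit, the exit direction, depending on $\sigma$. Furthermore:*

*(a) For some $\omega\in(0,1)$, every direction $(1,m)$ with $m_+<m<m_++\omega$ is an exit direction.*

*(b) Given $\Delta\ne0$, we can choose $\sigma$ so that the exit directions for $\sigma$ and $\sigma+\Delta$ are of this form, with slopes arbitrarily close to $m_+$ and in either strict order.*

*Proof.* On the half-line $\alpha-\delta\beta=\sigma$, the function $G$ is strictly concave and tends to $-\infty$ at both ends. Its maximizer $(\alpha,\beta)$ satisfies

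$$\delta(1+1/\alpha)=1-1/\beta,\tag{10}$$

so $\beta>1$. Since $f$ is unimodal on the search line, iterate 1 converges to this point.

At an iterate converging to any point $(\alpha,\beta)$ of the open quadrant, Lemma 2.2 gives $\theta>0$, $s_-/\theta\to-\alpha$ and $s_+/\theta\to\beta$. In particular $s_-<0$, so there is no update. Also $\nabla a_\pm^T(-v/\theta)=a_\pm(1-s_\pm/\theta)$. Hence the next direction converges to $(\alpha(1+\alpha),\beta(1-\beta))$.

Iterate 2 therefore converges to the maximizer $(\alpha',\beta')$ of $G$ in this direction. Here $\alpha'>\alpha$ and

$$(1+1/\alpha')\,\alpha(1+\alpha)=(1/\beta'-1)\,\beta(\beta-1).$$

Consequently

$$0<\frac1{\beta'}-1\le\frac{(1+\alpha)^2}{\beta(\beta-1)}.\tag{11}$$

The exit direction is thus $(1,\psi(\sigma))$ in the magnified coordinates, where

$$\psi(\sigma)=\frac{\beta'(1-\beta')}{\alpha'(1+\alpha')}$$

is positive and continuous.

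As $\sigma\to+\infty$ we have $\alpha'>\alpha>\sigma$, so $\psi\to0$. As $\sigma\to-\infty$ we have $\beta\to\infty$. Then $\alpha\to\delta/(1-\delta)$ by (10) and $\beta'\to1$ by (11), so again $\psi\to0$.

For small $\psi>0$, the exit direction in the original coordinates is $(1,m)$, where

$$\psi=\frac{\lambda_+(m-m_+)}{\lambda_-(m-m_-)}.$$

Here $m$ decreases to $m_+$ as $\psi$ decreases to 0. Part (a) follows by continuity. For (b), note that the positive sequence $\psi(j\Delta)$ tends to zero as $j\to\pm\infty$. It therefore has strict decreases arbitrarily far to the right and strict increases arbitrarily far to the left. ∎

We now give each of the runs $1,\dots,r+1$ a corner of its own. Let $L_0$ be the line $u_2=10u_1-2$, and let $T_0=(2/5,2)$. For $i=1,\dots,r+1$ in turn:

- let $Q_i$ be the intersection of $L_{i-1}$ with the ray $u_2=\mu_iu_1$;
- choose $T_i$ slightly above $T_{i-1}$ on the line $u_1=2/5$, and inside $W_1\cap\dots\cap W_{i-1}$;
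- let $L_i$ be the line through $Q_i$ and $T_i$;
- let $W_i$ be the open wedge swept out from $Q_i$ by the directions of Lemma 3.2(a), for the corner formed by $L_{i-1}$ and $L_i$.

The choice of $T_i$ is possible. Indeed, $T_{i-1}$ lies in the open set $W_1\cap\dots\cap W_{i-2}$, and all points slightly above it lie in $W_{i-1}$. The slopes of the $L_i$ increase, and we keep them below 11. The abscissas of the $Q_i$ increase and lie between $1/5$ and $1/4$.

Put $T=T_{r+1}$. Choose a disc $D\subset W_1\cap\dots\cap W_r$ centered at $T$, of diameter less than $1/(40R^2)$. By a choice of offset, each of the first $r$ runs can be sent toward any point of $D$.

The improved run shares the corner $Q_{r+1}$ with run $r+1$. By Lemma 3.1(b) and (9), their offsets differ by a fixed $\Delta\ne0$. Join $T$ to $V$ by a strictly convex arc with slopes between 20 and 40. By Lemma 3.2(b), we can choose the offset of run $r+1$ so that both exit rays cross the arc in $D$. We can also arrange that, if their assigned counts differ, the run with the larger count crosses nearer to $T$.

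Let $K=K_1>\dots>K_J=4$ be the distinct numbers among 4 and the assigned counts. Choose successive points $U_0=T,U_1,\dots,U_J=V$ on the arc, all but the last in $D$. Do this so that each of the two crossings lies strictly between $U_{l-1}$ and $U_l$, where $K_l$ is the count of its run. That exit ray then crosses the chord $E_l=U_{l-1}U_l$ at a relatively interior point.

For each other run, with count $K_l$, choose a relatively interior point of $E_l$ lying in $D$. Then choose an offset whose exit ray passes through that point. Every run now has a *landing point* on the chord corresponding to its count.

The *skeleton* is the convex polygon with vertices

$$(-2,20),\ (-2,-22),\ Q_1,\dots,Q_{r+1},\ U_0,\dots,U_J .$$

It depends on the counts only through $J$ and the index $l$ attached to each run. So finitely many skeletons suffice for all assignments, and constants depending on the skeleton are uniform in the counts.

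## 4. Rounded Corners

We will replace each corner $U_l$, $0<l<J$, by $K_l-K_{l+1}$ vertices. The new edges also contribute to $\Phi$. We need their total contribution to be $O(K)$, whereas equal spacing would give terms of order $K\ln K$. We also need neighboring edges to have comparable lengths. The following nodes meet both requirements.

**Lemma 4.1.** *For each $k\ge1$ there are points $-1=\tau_0<\dots<\tau_k=1$ with the following properties, all with absolute constants. Adjacent gaps are comparable, all gaps are $\gtrsim1/k$, and the first and last gaps are $\gtrsim1$. For every $i$,*

$$\Big|\sum_{j\ne i}\frac1{\tau_i-\tau_j}\Big|\lesssim k .$$

*Proof.* Define $\rho(\tau)>0$ by

$$\rho-k/\rho=k\left(\tfrac12-|\tau|\right).$$

Then $k(\frac12-|\tau|)\le\rho\le2k$ and $\rho(\pm1)<2$. Differentiating gives $|\rho'|\le\min\{k,\rho^2\}$ for $\tau\neq0$.

Divide $[-1,1]$ into $k$ cells of equal $\rho$-mass, and let the $\tau_j$ be their endpoints. Each cell has mass between $1/4$ and 4. Since $|(\ln\rho)'|\le\rho$, the density varies on a cell by a factor of at most $\exp(4)$. So the length of a cell is comparable to $1/\rho$ at either endpoint. This proves the statements about gaps, and hence the estimate of the sum for $i=0$ and $i=k$.

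For other $i$, let $h_-$ and $h_+$ be the gaps next to $\tau_i$. The terms $j=i\pm1$ are $O(k)$. Replace each other term by the $\rho$-average of $1/(\tau_i-\tau)$ over the cell next to $\tau_j$ on the side facing $\tau_i$. By monotonicity, the errors telescope to at most $1/h_-+1/h_+=O(k)$.

Up to a bounded factor, what remains is the integral of $\rho(\tau)/(\tau_i-\tau)$ over $[-1,1]\setminus[\tau_{i-1},\tau_{i+1}]$. Replacing $\rho(\tau)$ by $\rho(\tau_i)$ changes this integral by at most $2k$. The result is

$$\rho(\tau_i)\ln\frac{(1+\tau_i)h_+}{(1-\tau_i)h_-}=O(k),$$

because $1\pm\tau_i\asymp1$ and $h_-\asymp h_+$. ∎

For each $U_l$ with $0<l<J$, fix a small closed interval centered at its abscissa. Take these intervals disjoint, contained in $(0.4,0.41)$, and free of the abscissas of landing points. There is a parabola, with leading coefficient $\kappa>0$, tangent to $E_l$ and $E_{l+1}$ above the two ends of the interval. Map the nodes of Lemma 4.1, with $k=K_l-K_{l+1}$, affinely onto the interval. Use the tangents at these nodes as edges. We call these $k+1$ lines, which include those of $E_l$ and $E_{l+1}$, a *rounding*.

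It remains to realize the chosen offsets. Compute the first search lines for the rounded polygon. By Lemma 3.1(a), that of run $i$ passes within $o(1)$ of $Q_i$. Move each $Q_i$ vertically by $o(1)$, keeping all other vertices fixed, so that this line passes at the height (9). By Lemma 3.1(c), the search lines themselves move by only $o(1/N)$. All offsets are therefore as chosen.

This completes the construction of $\Pi$. At most two of the $a_j$ vanish at any of its points, so $(P)$ is nondegenerate. A lower edge function is at least $2-o(1)$ at the origin and exceeds this value by at most 100 on $\Pi$. The other functions increase by a factor of at most 3. Hence the feasible region lies in $[0,100]^n$.

Number the edges from $T$ to $V$ as $1,\dots,M$. Let edge $i$ have function $a_i$, slope $m_i$, right endpoint at abscissa $t_i$, and horizontal length $h_i$. Tangents to a parabola meet midway between their abscissas of contact. So Lemma 4.1 gives

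$$h_i\asymp h_{i+1}\asymp m_{i+1}-m_i\gtrsim1/K\qquad(i<M).\tag{12}$$

What is left of each skeleton edge has length $\asymp1$, and the boundary turns by an angle $\gtrsim1$ at both of its ends. By convexity, all functions not belonging to a given rounding are $\gtrsim1$ near the vertices of that rounding. Likewise, near a landing point, a corner $Q_i$ or $V$, all functions except those of the incident edges are $\gtrsim1$.

**Lemma 4.2.** *Let $i<M$ and $h=h_i$. Suppose that $u_1=t_i+o(h)$ and $a_i(u)=o(h^2)$. Let $Z,Z'$ be aim points at which $a_i=O(h)$. Write $\sum^*$ for a sum omitting $i$, $i+1$ and the padding. Then $a_j(u)>0$ for all $j$ in this sum, and*

$$\sum\nolimits^*q_j=O(K),\qquad \sum\nolimits^*q_j^2=O(K/h).$$

*If $a_i\ge0\ge a_{i+1}$ at both $Z$ and $Z'$, then also $\sum^*q_jq'_j\ge-O(K)$.*

*Proof.* Edges $i$ and $i+1$ belong to one rounding. The $O(K)$ functions in the sum that lie outside it have $q_j,q'_j=O(1)$, so we may ignore them.

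For another line $j$ of the rounding, let $\tau_j$ now denote its abscissa of contact, and put $d_j=\tau_i-\tau_j$. We have the identity

$$a_j(u)=a_i(u)+\kappa d_j(2u_1-\tau_i-\tau_j).$$

The last factor is $\tau_{i+1}-\tau_j+o(h)$. It has the same sign and order as $d_j$, and $|d_j|\gtrsim h$. Thus

$$a_j(u)\asymp d_j^2,\qquad a_j(u)=\kappa d_j^2+O(h|d_j|).$$

The same identity at $Z$ gives $a_j(Z)=\kappa d_j(2(\Gamma-\tau_i)+d_j)+O(h)$. Hence

$$q_j=\frac{2(\Gamma-\tau_i)}{d_j}+O\Big(1+\frac h{d_j^2}\Big)=O\Big(\frac1{|d_j|}\Big).$$

Since all gaps are $\gtrsim1/K$,

$$\sum_j d_j^{-2}\lesssim\sum_{l\ge0}(h+l/K)^{-2}\lesssim K/h .$$

Also $\sum_j1/d_j=O(K)$ by Lemma 4.1, because the omitted term $j=i+1$ is $O(K)$. This proves the two estimates.

Finally, the aim points lie to the right of all vertices of the rounding. There $a_j\ge a_i$ for $j<i$, and $a_j\le a_{i+1}$ for $j>i+1$. Under the sign hypothesis, each line of the rounding therefore has $q_jq'_j\ge0$. ∎

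## 5. Iteration Counts

Let $\Lambda$ be a large constant. We call an iterate $u$ *aligned with edge $i$* if the bound is not updated at $u$, the next step goes to the right with aim point $Z$, and

$$\frac{h_i}\Lambda\le t_i-u_1\le2h_i,\qquad \frac{h_i}{\Lambda N}\le a_i(u)\le\frac{\Lambda h_i}N,\qquad 0<a_i(Z)\le\frac{\Lambda^3}N.\tag{13}$$

The next two lemmas hold for every sufficiently large $\Lambda$, provided $K/N$ is then taken sufficiently small. In their proofs, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $\Lambda$. All lines considered have slopes in $[0,50]$, and $\gamma\le R^2$, so (7) applies.

**Lemma 5.1.** *In a run with assigned count $K_l$, iterate 3 is within $o(1)$ of the landing point and is aligned with the edge lying on $E_l$.*

*Proof.* Call this edge $i$, so that $h_i\asymp1$. The third search line has slope below 12, while $m_i\ge20$. It crosses the edge within $o(1)$ of the landing point. So its aim point $Z$ has $-a_i(Z)\asymp1$.

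Consider the point of the line where $a_i=B/N$, for a fixed $B>0$. The padding contributes a positive amount of order $N$ to $\Phi$. Edge $i$ contributes a negative amount of order $N/B$, and the other terms total $O(K)$. Hence $\Phi$ is positive for large $B$ and negative for small $B$. So iterate 3 is a point $u$ with $a_i(u)\asymp1/N$.

Let $Z'$ be the aim point with $a_i(Z')=\eta$, where $0\le\eta=O(1/N)$. In $q^Tq'$, the padding contributes a positive amount of order $N$. Edge $i$ contributes a negative amount of order $\eta N^2$, and the rest is $O(K)$. So $q^Tq'=0$ for some $\eta\asymp1/N$. For this $\eta$ every $q'_j$ is $O(1)$, and (7) gives

$$e^Tq'/\|q'\|^2\ge1/(16R^2).$$

Let $t$ be the abscissa of $U_{l-1}$, so that $0<u_1-t<1/(40R^2)$. The skeleton edge preceding $E_l$ has

$$q'_j=\frac{\Gamma-t}{u_1-t}+o(1)>20R^2 .$$

By Lemma 2.1, $s_j<0$ and the next step is aimed at $Z'$. Thus (13) holds for large $\Lambda$. ∎

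**Lemma 5.2.** *If an iterate is aligned with edge $i<M$, then the next iterate has abscissa $t_i+o(h_i)$ and is aligned with edge $i+1$.*

*Proof.* Put $h=h_i$ and $\eta=a_i(Z)$. By (12), $1/N=o(h)$.

We first locate the next iterate. Along the search line, $a_i$ interpolates linearly between its value at the current iterate and $\eta$. On the part of the line with $|u_1-t_i|\le h/(2\Lambda)$, (13) therefore gives

$$\frac h\Lambda\Big(\frac1N+\eta\Big)\lesssim a_i(u)\lesssim\frac{\Lambda^3h}N.\tag{14}$$

We also have the identity

$$a_{i+1}(u)=a_i(u)+(m_{i+1}-m_i)(t_i-u_1).\tag{15}$$

So for each fixed $B>0$, this part of the line contains a point with $a_{i+1}=Bh/N$. There $u_1=t_i+o(h)$ and $a_i=o(h^2)$. By Lemma 4.2 the point is interior to $\Pi$.

At this point, (14) gives $0<q_i\lesssim\Lambda/h=o(N)$. By (15), $-a_{i+1}(Z)\asymp h$, so $-q_{i+1}\asymp N/B$. The padding contributes a positive amount of order $N$ to $\Phi$, and the other terms total $O(K)$ by Lemma 4.2. Thus $\Phi$ changes sign between two positive values of $B$ that do not depend on $\Lambda$. The next iterate $u$ therefore satisfies (14) and

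$$u_1=t_i+o(h),\qquad a_{i+1}(u)\asymp h/N.\tag{16}$$

With (12), this gives the first two conditions of (13) for edge $i+1$.

We next find the new direction. Let $Z'$ be the aim point with $a_{i+1}(Z')=\eta'$, where $0\le\eta'\le\Lambda^3/N$. By (15), $a_i(Z')\asymp h$. From (14), (16) and the inequality $(1/N+\eta)^2\ge4\eta/N$, we obtain

$$0<q_iq_i'\lesssim\frac{\Lambda^2\eta}{h(1/N+\eta)^2}\lesssim\frac{\Lambda^2N}h,\qquad -q_{i+1}q'_{i+1}\asymp\frac{\eta'N^2}h .$$

At $\eta'=0$, (7) and the last part of Lemma 4.2 give $q^Tq'\ge N-O(K)>0$.

At $\eta'=\Lambda^3/N$, the term $i+1$ is negative and of order $\Lambda^3N/h$. By (7), Lemma 4.2 and the Cauchy–Schwarz inequality, all other terms total

$$O(\Lambda^2N/h+N+K/h)=O(\Lambda^2N/h).$$

So $q^Tq'<0$ there, if $\Lambda$ is large. Hence $q^Tq'=0$ for some $\eta'\in(0,\Lambda^3/N)$.

For this $\eta'$ we have $q'_i\gtrsim N/\Lambda^3$ and $0<q'_{i+1}\lesssim\Lambda^3/h$. By (7) and Lemma 4.2,

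$$\sum_{j\ne i}q'_j\ge N,\qquad \sum_{j\ne i}(q'_j)^2\lesssim N+\frac{\Lambda^6}{h^2}+\frac Kh=o(N^2).$$

Therefore $e^Tq'>0$ and $q_i'\,e^Tq'>\|q'\|^2$. By Lemma 2.1, $s_i<0$, so the bound is not updated, and the next step is aimed at $Z'$. ∎

We now fix $\Lambda$ and allow constants to depend on it.

**Lemma 5.3.** *If iterate $k-1$ is aligned with edge $M$, then $c^Tx_k-z_{k+1}=O(1/N)$.*

*Proof.* Let $a_{\rm top}=20-u_2$. By (13), $0<a_M\lesssim1/N$ along the search line up to abscissa 1. So the line leaves $\Pi$ through the top edge, at a point different from $V$ but within $O(1/N)$ of it.

Consider the point of the line where $a_{\rm top}=B/N$. There $q_M>0$ and $q_{\rm top}=O(N/B)$, so

$$\Phi\ge\tfrac32N-O(N/B)-O(K).$$

This is positive for a large constant $B$. Hence iterate $k$ is a point $u$ at which $a_M$ and $a_{\rm top}$ are both $O(1/N)$.

Apply Lemma 2.2 at $u$, for any $z$ with $z_k\le z<1-u_1$. Multiply its last equation by $(1,0)$ and by $(1,m_M)$, and use (6). This gives $s_M(z)>0$ and $s_{\rm top}(z)>0$. Every other component of $s(z)$ is $\gamma/n+O(1/N^2)$. So there is a constant $C'$ such that $s(z)>0$ whenever $z_k\le z\le c^Tx_k-C'/N$.

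If this range is empty, the gap is already below $C'/N$. Otherwise an update takes place, and either rule gives $z_{k+1}\ge c^Tx_k-C'/N$. ∎

Consider a run with assigned count $K_l$. Between its landing point and $V$ there are

$$(K_l-K_{l+1})+\dots+(K_{J-1}-K_J)=K_l-4$$

vertices. The run takes three iterations to land, one for each of these vertices, and one more to reach the neighborhood of $V$. That is $K_l$ iterations in all, and every iterate before the last has $u_1<1/2$. We have proved the following.

**Theorem 5.4.** *Let $0=\zeta_1>\dots>\zeta_r$ be given. There are constants $C$ and $\bar z<\zeta_r$ with the following property. Consider $r+2$ runs of the algorithm with exact line searches: one from each initial bound $\zeta_i$ under either rule, one from $\bar z$ under rule (1), and one from $\bar z$ under rule (2). Let $n$ be given, and assign to each run any integer between $4$ and $n/C$.*

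*Then there is a nondegenerate standard form problem with $n$ variables such that:*

*(a) its feasible region is two-dimensional, contains $x_0=e$ and lies in $[0,100]^n$, with $c^Tx_0=1$ and optimal value $0$;*

*(b) a run that was assigned the integer $k$ has $z_1=\dots=z_k$ and*

$$c^Tx_j>\tfrac12\quad(0\le j<k),\qquad c^Tx_k-z_{k+1}\le C/n .$$

*In particular, its iteration count is exactly $k$ for every tolerance $\epsilon$ with $C/n\le\epsilon\le1/2$.*

The case $r=1$ consists of Todd's three strategies.

In these problems, the first bounds given by (1) and (2) differ by only $\Theta(1/n)$, and the corner $Q_{r+1}$ magnifies the difference. A large improvement gives no more protection. To see this, replace $g=e_n$ by a vector supported on the padding. Take $g_j=a_j(0)/(4NR)$ for the first two padding functions and $g_j=a_j(0)/(4NS)$ for the last two. Then $g^Tx=e_n^Tx$ on the null space of $A$. So the feasible region, the vectors $s(z)$, rule (1) and step (ii) are all unchanged.

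At the origin, rule (2) now maximizes the concave function

$$w+\min_{\rm padding}s_j(w)/g_j,$$

subject to $s_j(w)\ge0$ for the other indices. Put $\vartheta=(1-w)/\chi$. By (8), the ratios $s_j(w)/g_j$ tend to $4\vartheta-2R$ and $4\vartheta+2R$ for the first two padding functions. For each of the last two they tend to $(2\chi-4)\vartheta$. The function being maximized therefore tends to

$$1+\min\{(4-\chi)\vartheta-2R,\ -(4-\chi)\vartheta\}.$$

Its maximum is $1-R$, attained at $\vartheta=R/(4-\chi)$. This value of $\vartheta$ exceeds $R^2/4$, so the other constraints are slack there, as in the proof of Lemma 3.1.

Thus the improved run has $z_1=1-R+o(1)$. The maximum occurs where an increasing piece crosses a decreasing one, with slopes bounded away from zero, so Lemma 3.1(c) remains valid. We may therefore insert $1-R$ between $\zeta_r$ and $\zeta_{r+1}$ and give the improved run a corner of its own. No further update occurs before the last iterate, so the rest of the proof is unchanged. The first gaps under (1) and (2) tend to $\chi R^2/4$ and $R$ respectively, and $R$ can be as large as we like. This gives our second result.

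**Theorem 5.5.** *Let $H\ge1$. Theorem 5.4 remains true, with a suitable $g\ge0$ in place of $e_n$ and with $C$ and $\bar z$ depending also on $H$, under the following additional requirement. For the two runs from $\bar z$, the gap $c^Tx_0-z_1$ under rule (2) is at most $1/H$ times the gap under rule (1).*

These examples do not conflict with the averages over random problems reported in [10]. They use exact line searches, finely placed corners and many repeated inequalities, and we have not tried to make $C$ small. They show that, for exact line searches and fixed accuracy, the ordering of the bounds in [10, Theorem 2.2] implies no ordering of the iteration counts, even up to a factor $o(n)$.
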